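\documentclass{amsart}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ex}{Example}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\K{\mathbf{K}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\w{\mathbf{w}}
\def\ba{\mathbf{a}}
\def\bb{\mathbf{b}}
\def\be{\mathbf{e}}
\def\bm{\mathbf{m}}
\def\bt{\mathbf{t}}
\def\one{\mathbf{1}}
\def\e{{\rm e}}

\begin{document}

\title[Asymptotics of the best $\ell_1$-approximation]{Asymptotics of the best $\ell_1$-approximation of nonnegative polynomials by sums of squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For every polynomial nonnegative on $[-1,1]^n$, we show that its $\ell_1$-distance to the sums of squares of degree $2d$ has an exact decay exponent $\kappa\in[1,\infty]$, and we give a local formula for it. If $\kappa<4$ then $\kappa$ is rational and the distance is asymptotic to $c\,d^{-\kappa}$. The threshold $4$ is sharp. We also find the first-order term of the best approximation itself.
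\end{abstract}

\keywords{Polynomials; sums of squares; best approximation; direct and inverse theorems}
\subjclass{11E25 14P10 41A25 41A50 90C22}
\maketitle

\section{Introduction}

The subject of this note is the speed at which sums of squares (s.o.s.) of increasing degree approach a given nonnegative polynomial $f$. Let $\rho_d(f)$ be the distance, in the $\ell_1$-norm of coefficients, from $f$ to the s.o.s. of degree at most $2d$.

By a theorem of Berg, Christensen and Ressel \cite{berg}, $\rho_d(f)\to0$ exactly when $f\geq0$ on $\K=[-1,1]^n$, and Lasserre and Netzer \cite{lassnet} gave explicit approximants. Lasserre \cite{lass} then proved that the distance is attained at a polynomial
\begin{equation}\label{best}
g=f+\lambda_0^*+\sum_{i=1}^n\lambda_i^*x_i^{2d},\qquad\lambda^*\geq0;
\end{equation}
see \cite{tams} for weighted norms and constraints. In that theorem $\lambda^*$ is the output of a semidefinite program whose size grows with $d$, and its magnitude is left open. In 2026, Gribling, de Klerk and Vera \cite{gkv} pointed out that no upper bound on $\rho_d(f)$ in terms of $d$ was known.

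More is known about neighbouring quantities. The bound $O(d^{-2}\log^3d)$ is proved in \cite{gkv} for the smaller $\ell_1$-norm of Chebyshev coefficients. Klep, Magron and Sch\"otz \cite{kms} give degree bounds for perturbations with factorial weights. For the moment-s.o.s. hierarchies, the optimal worst-case rates were obtained by Blomenhofer et al. \cite{opt} and by Zhao and Gan \cite{zg}. The worst-case rate is $d^{-4}$ on the box \cite{opt} and on the torus \cite{zg}, and \cite{opt} also gives the exact order for some particular instances, such as the Motzkin and Choi--Lam forms. These results do not give the rate of an arbitrary fixed polynomial.

Here we complete Lasserre's theorem by asymptotics for each individual $f\geq0$ on $\K$. We prove that $\log(1/\rho_d(f))/\log d$ always has a limit $\kappa$, and that local problems of fixed degree $2N$ determine $1/\kappa$ to within $1/(N+1)$. When $\kappa<4$ we obtain $\rho_d(f)\sim c\,d^{-\kappa}$, and s.o.s. then approximate $f$ asymptotically as well as arbitrary nonnegative polynomials do. Both statements fail at $\kappa=4$, where the order can be $(d\log d)^{-4}$. Finally, $2d\,\lambda^*$ always converges, and its limit solves an explicit convex program in $n+1$ variables.

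\section{Main result}

\subsection{Notation and definitions}
As in \cite{lass}, $\R[\x]_d$ is the space of polynomials of degree at most $d$ in $\x=(x_1,\ldots,x_n)$, and $\Sigma[\x]_d$ is the closed convex cone of s.o.s. of degree at most $2d$. The norm $\Vert f\Vert_1=\sum_\alpha|f_\alpha|$ is submultiplicative. We write $|\x|$ and $|\x|_\infty$ for the Euclidean and maximum norms, $t_+=\max(t,0)$, $\one=(1,\ldots,1)$ and
\[\tau_d:=1/(d\log d).\]
The letters $c,C$ denote positive constants that may change from line to line. They may depend on $n$, $f$ and parameters declared fixed, such as $N$. We use freely that nonnegative univariate polynomials are s.o.s.

\subsection*{Best approximation}
For $p\in\R[\x]_{2d}$ let $\rho_d(p):=\min\{\Vert p-g\Vert_1:g\in\Sigma[\x]_d\}\leq\Vert p\Vert_1$. Lasserre's theorem \cite[Theorem 2.1]{lass} states that, for every such $p$,
\begin{equation}\label{sdp}
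\rho_d(p)=\min_{\lambda\geq0}\Big\{\sum_{i=0}^n\lambda_i\::\:p+\lambda_0+\sum_{i=1}^n\lambda_ix_i^{2d}\in\Sigma[\x]_d\Big\}.
\end{equation}
Let $\pi_d(p)\leq\rho_d(p)$ be the same minimum with membership in $\Sigma[\x]_d$ replaced by nonnegativity on $\R^n$. It is the $\ell_1$-distance from $p$ to the nonnegative $g\in\R[\x]_{2d}$, as one sees by applying (\ref{sdp}) to $p-g$.

For $\ba\in\R^n$ and $h>0$ put $p_{\ba,h}(\bt):=p(\ba+h\bt)$. By (\ref{sdp}),
\begin{equation}\label{absorb}
\rho_N(p_{\ba,h})\leq\varepsilon\quad\Longrightarrow\quad
p+\varepsilon\sum_{i=1}^n\Big(1+\Big(\frac{x_i-a_i}{h}\Big)^{2N}\Big)\in\Sigma[\x]_N.
\end{equation}
Moreover, if $p$ ranges over a bounded subset of $\R[\x]_{2N}$ on which $p(0)\geq c$, then
\begin{equation}\label{root}
\rho_N(p_{0,h})\leq Ch^{N+1},\qquad0<h\leq1.
\end{equation}
To see this, square the Taylor polynomial of degree $N$ of $\sqrt p$ at $0$.

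\subsection*{Local exponents}
Let $f$ be nonnegative on $\K$ and not a s.o.s. (otherwise $\rho_d(f)=0$). For $N\geq\deg f$ and $h>0$ define
\[\omega_N(h):=\max_{\ba\in\K}\rho_N(f_{\ba,h}),\qquad
\Delta(h):=\max_{|\x|_\infty\leq1+h}(-f(\x))_+.\]
Both functions are semialgebraic, and $\omega_N>0$. Both are $O(h)$ as $h\to0$, because $\Vert f_{\ba,h}-f(\ba)\Vert_1\leq Ch$ and $f(\ba)\geq0$ on $\K$. A positive semialgebraic function of $h$ is asymptotic at $0$ to a multiple of a rational power (see e.g. \cite{bcr}). This defines rational numbers $\kappa_N\geq1$ and $\nu\geq1$ by
\[\omega_N(h)\sim c\,h^{\kappa_N},\qquad\Delta(h)\sim c\,h^{\nu}\qquad(h\to0),\]
except that we put $\nu=\infty$ if $\Delta$ vanishes near $0$. If $f$ has rational coefficients, $\kappa_N$ and $\nu$ can be computed by quantifier elimination.

\subsection{The result}
Let $Z$ be the set of zeros of $f$ in $\K$, and let $\gamma_i(\ba):=|\partial_if(\ba)|$. Consider the convex program
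\begin{equation}\label{entropy}
\min_{\mu\geq0}\Big\{\sum_{i=0}^n\mu_i\::\:\mu_0\geq\sum_{i=1}^n\gamma_i(\ba)\log\frac{\gamma_i(\ba)}{\e\,\mu_i}\quad\forall\ba\in Z\Big\}.
\end{equation}
A term of the last sum is $0$ if $\gamma_i(\ba)=0$, and is $+\infty$ if $\gamma_i(\ba)>0=\mu_i$.

\begin{thm}\label{thmain}
Let $f\in\R[\x]$ be nonnegative on $\K$ and not a s.o.s.

{\rm(a)} The limit $\kappa:=\lim_{d\to\infty}\log(1/\rho_d(f))/\log d$ exists in $[1,\infty]$, and
\begin{equation}\label{kappa}
\frac1{\kappa_N}-\frac1{N+1}\,\leq\,\frac1\kappa\,\leq\,\frac1{\kappa_N},\qquad\forall N\geq\deg f.
\end{equation}
More precisely, for fixed $N$ and all large $d$,
\begin{equation}\label{twosided}
c\,(d\log d)^{-\kappa_N(N+1)/(N+1-\kappa_N)}\,\leq\,\rho_d(f)\,\leq\,C\,d^{-\kappa_N},
\end{equation}
where the lower bound is asserted when $\kappa_N<N+1$.

{\rm(b)} One has $\min(\kappa,4)=\min(\nu,4)$. If $\kappa<4$ then $\kappa$ is rational and, for some $c_f\in(0,\infty)$,
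\[\rho_d(f)\,\sim\,\pi_d(f)\,\sim\,c_f\,d^{-\kappa}.\]

{\rm(c)} Problem (\ref{entropy}) has a unique optimal solution $\mu^*$. For any choice of best approximations (\ref{best}), $2d\,\lambda^*\to\mu^*$ as $d\to\infty$.

{\rm(d)} The threshold $4$ in {\rm(b)} is sharp. If $\Phi$ is a positive definite quartic form which is not a s.o.s. and $f(\x)=\Phi(\x-\one)$, then $\pi_d(f)=0$ and
\[c\,(d\log d)^{-4}\,\leq\,\rho_d(f)\,\leq\,C\,(d\log d)^{-4}.\]
\end{thm}

Forms $\Phi$ as in (d) exist for every $n\geq4$. Indeed, since $\Sigma[\x]_2$ is closed, one may add a small multiple of $|\x|^4$ to the nonnegative quartic form of Choi and Lam \cite{choilam}, which is not a s.o.s.

\subsection{Four lemmas}
Upper bounds come from gluing local certificates with a polynomial partition of unity. Jackson kernels are a standard tool for s.o.s. degree bounds; see \cite{ls,gkv}. The point of part (ii) below is that near $\pm1$ one can localize more finely, by a factor $\log r$. For this we use a phase function of the kind familiar from de Branges' theory \cite{db}.

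\begin{lem}\label{partition}
Fix $N\geq1$ and let $D=9N+3$. Let $r$ be a large perfect square and $\delta=r^{-3/4}$. There are nonnegative univariate polynomials $P_\theta$ of degree at most $2Dr$ and real nodes $b_\theta$, bounded and measurable in a parameter $\theta$ ranging over a finite measure space, such that $S:=\int P_\theta\,d\theta$ satisfies $\Vert S-1\Vert_1\leq C\exp(-r^{1/5})$ and
\begin{equation}\label{coarse}
\int P_\theta(x)(x-b_\theta)^{2j}d\theta\leq Cr^{-2j}(1+x^{2Dr}),\qquad x\in\R,\quad0\leq j\leq N.
\end{equation}
In addition, one can arrange either of the following:

{\rm(i)} all nodes lie in $[-1,1]$;

{\rm(ii)} all nodes lie in $[-2,2]$ and, for the same $x$ and $j$,
\begin{equation}\label{fine}
\int_{|b_\theta|\geq1-\delta}P_\theta(x)(x-b_\theta)^{2j}d\theta\leq C\tau_r^{2j}(1+x^{2Dr}).
\end{equation}
\end{lem}

\begin{proof}
Let $J_M(\theta)$ be the multiple of $(\sin(M\theta/2)/\sin(\theta/2))^{6N+2}$ with integral $1$ over $[-\pi,\pi]$. It is an even trigonometric polynomial of degree at most $(3N+1)M$, and $0\leq J_M(\theta)\leq CM(1+M|\theta|)^{-6N-2}$ on $[-\pi,\pi]$. Hence
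\begin{equation}\label{jackson}
\int_{-\pi}^\pi J_M(\theta)\sin^{2j}(\theta/2)\,d\theta\leq CM^{-2j},\qquad0\leq j\leq3N.
\end{equation}

(i) Let $s=(3N+1)r$, so that $Dr=3s$. For $|\theta|\leq\pi$ define a polynomial $p_\theta$ of degree at most $s$ by
\[p_\theta(2\cos u)=\tfrac12\big(J_r(u-\theta)+J_r(u+\theta)\big).\]
Then $\int p_\theta\,d\theta=1$, and $0\leq p_\theta\leq(2s+1)/(2\pi)\leq s$ on $[-2,2]$. By the extremal property of Chebyshev polynomials, $|p_\theta(x)|\leq s|x|^s$ for $|x|\geq2$. Therefore
\[A_\theta(x):=p_\theta(x)+s2^{-s}x^{2s}\]
is nonnegative on $\R$, and $\int A_\theta\,d\theta=1+\eta x^{2s}$ with $\eta=2\pi s2^{-s}$. Let $a_\theta$ be the point of $[-1,1]$ nearest to $2\cos\theta$. We claim that
\begin{equation}\label{Amom}
\int A_\theta(x)(x-a_\theta)^{2j}d\theta\leq Cr^{-2j}(1+x^{4s}),\qquad x\in\R,\quad0\leq j\leq3N.
\end{equation}
If $x=2\cos u$ then, for either sign,
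\[|x-a_\theta|\leq(|x|-1)_++|x-2\cos\theta|\leq|x|^r/r+4|\sin((u\pm\theta)/2)|.\]
So (\ref{jackson}) bounds the contribution of $p_\theta$, and the remaining term is at most $9^j\eta x^{2s}$. If $|x|\geq2$, use $|x-a_\theta|\leq3(|x|-1)\leq3|x|^r/r$ and the value of $\int A_\theta\,d\theta$. This proves (\ref{Amom}), and the family $(A_\theta,a_\theta)$ gives (i).

(ii) Write $r=m^2$ and put $\sigma=1+m^{-1/2}$, $w=1/(m\log m)$. Let
\[z_l=\sigma\exp\Big(\frac{{\rm i}\pi(2l-1)}{2m}\Big),\quad
E(x)=\prod_{l=1}^m\frac{x-z_l}\sigma,\quad
\varphi(x)=\int_1^x\sum_{l=1}^m\frac{2\,{\rm Im}\,z_l}{|t-z_l|^2}\,dt.\]
On $\R$ we have $|E(x)|^2=1+(x/\sigma)^{2m}$, and $\e^{{\rm i}\varphi}$ is a constant multiple of $E/\overline E$. Also
\[0<\varphi'\leq\sum_l2/{\rm Im}\,z_l\leq C/w.\]
If $|x-1|\leq m^{-1/2}$ and $\sqrt m\leq l\leq m/2$, then $|x-z_l|\leq Cl/m$ and ${\rm Im}\,z_l\geq l/m$. Summing over these $l$ gives $\varphi'(x)\geq c/w$ for $|x-1|\leq m^{-1/2}$. Hence, for large $m$, the point $\xi_\psi:=\varphi^{-1}(\psi)$ is defined for $|\psi|\leq\pi$, and $|\xi_\psi-1|\leq Cw$. Put
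\[U(x):=\big(1+(x/\sigma)^{2m}\big)^{(3N+1)m},\qquad B_\psi(x):=U(x)\,J_m(\varphi(x)-\psi).\]
For $|j|\leq(3N+1)m$ the product $U\cdot(E/\overline E)^j$ is a polynomial of degree $2s$. So $B_\psi$ is a nonnegative polynomial of degree at most $2s$, and $\int_{-\pi}^\pi B_\psi\,d\psi=U$. Since $\sigma^{-2m}\leq\e^{-\sqrt m}$, we have $\Vert U-1\Vert_1\leq Cm\,\e^{-\sqrt m}$. We claim that
\begin{equation}\label{Bmom}
\int_{-\pi}^\pi B_\psi(x)(x-\xi_\psi)^{2j}d\psi\leq C\tau_r^{2j}\,U(x)\Big(1+\Big(\frac{x-1}\delta\Big)^{6N}\Big)
\end{equation}
for $x\in\R$ and $0\leq j\leq N$. If $|\varphi(x)|\leq\pi/2$ then $|\varphi(x)-\psi|\leq3\pi/2$, so
\[|x-\xi_\psi|\leq Cw\,|\sin((\varphi(x)-\psi)/2)|,\]
and (\ref{Bmom}) follows from (\ref{jackson}) and $w/m=2\tau_r$. Otherwise $|x-1|\geq cw$. Since $w^2\geq c\,\delta^3/\tau_r$, we then have $|x-\xi_\psi|\leq C|x-1|\leq C\tau_r(|x-1|/\delta)^3$, and (\ref{Bmom}) follows again.

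Now take the following polynomials and nodes, with Lebesgue measure on the parameters:
\[\begin{array}{ll}
(A_\theta(x)U(x),\ a_\theta)&\mbox{for }|a_\theta|<1-\delta,\\[2pt]
(A_\theta(x)B_\psi(\pm x),\ \pm\xi_\psi)&\mbox{for }\pm a_\theta\geq1-\delta,\ |\psi|\leq\pi.
\end{array}\]
As $U$ is even, $S=(1+\eta x^{2s})U$, which gives the bound on $\Vert S-1\Vert_1$. When $\pm a_\theta\geq1-\delta$ we have $|\pm x-1|/\delta\leq1+r|x-a_\theta|$. So by (\ref{Bmom}) and (\ref{Amom}), the members of the second kind contribute at most
\[C\tau_r^{2j}U(x)(1+x^{4s})\leq C\tau_r^{2j}(1+x^{6s})\]
to the integral in (\ref{coarse}). They include all members whose node has modulus at least $1-\delta$, which proves (\ref{fine}). By (\ref{Amom}), those of the first kind contribute at most $Cr^{-2j}(1+x^{6s})$. This proves (\ref{coarse}).
\end{proof}

With $N,D,r,\delta$ as above, put $\Theta_\bb(\x):=\sum_{i=1}^n\big(1+(r(x_i-b_i))^{2N}\big)$.

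\begin{lem}\label{glue}
Let $k\geq N$, $F\in\R[\x]_{2k}$, $\varepsilon\geq0$ and $d\geq k+nDr$. The following hold with $C$ depending only on $n$ and $N$.

{\rm(i)} If $F+\varepsilon\Theta_\bb\in\Sigma[\x]_k$ for all $\bb\in\K$, then
\[\rho_d(F)\leq C\big(\varepsilon+\exp(-r^{1/5})\Vert F\Vert_1\big).\]

{\rm(ii)} Let $N\geq2$ and $A,B\geq0$. Put $W(b)=A$ if $|b|\geq1-\delta$, and $W(b)=B$ otherwise. If $F+\varepsilon\Theta_\bb+\sum_iW(b_i)(x_i-b_i)^4\in\Sigma[\x]_k$ for all $\bb\in2\K$, then
\[\rho_d(F)\leq C\big(\varepsilon+A\tau_r^4+Br^{-4}+\exp(-r^{1/5})\Vert F\Vert_1\big).\]
\end{lem}

\begin{proof}
Use the corresponding family of Lemma \ref{partition}. Multiply the certificate at $\bb=(b_{\theta_1},\ldots,b_{\theta_n})$ by the s.o.s. $\prod_iP_{\theta_i}(x_i)$ and integrate over $\theta_1,\ldots,\theta_n$. This gives
\[F\prod_iS(x_i)+\sum_iR(x_i)\prod_{l\neq i}S(x_l)\in\Sigma[\x]_d,\]
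where $R$ is univariate and $0\leq R(x)\leq C\varepsilon'(1+x^{2Dr})$ on $\R$. Here $\varepsilon'=\varepsilon$ in case (i) and $\varepsilon'=\varepsilon+A\tau_r^4+Br^{-4}$ in case (ii). Replacing $R$ by this majorant adds an element of $\Sigma[\x]_d$. The resulting s.o.s. is within $C(\varepsilon'+\Vert S-1\Vert_1\Vert F\Vert_1)$ of $F$.
\end{proof}

The next lemma goes from global certificates to local ones. The use of Markov and Bernstein inequalities for s.o.s. lower bounds goes back to Stengle \cite{stengle}; see also \cite{bs}.

\begin{lem}\label{inverse}
Fix $N\geq\deg f$. Let $d\geq3$, $\ba\in\K$, and suppose that a best approximation (\ref{best}) satisfies
\begin{equation}\label{growth}
g(\x)\leq A\prod_{i=1}^n\max(1,|x_i|)^{2d}\,\big(1+|x_i-a_i|/\tau_d\big)^4,\qquad\x\in\R^n.
\end{equation}
Then, with $C$ depending only on $n$ and $N$,
\[\rho_N(f_{\ba,h})\leq\e^2\rho_d(f)+CA\,(h/\tau_d)^{N+1},\qquad0<h\leq\tau_d.\]
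\end{lem}

\begin{proof}
Write $g=\sum_jq_j^2$, and let $q=\sum_j\zeta_jq_j$ for a complex unit vector $\zeta$. Then $|q|^2\leq g$ on $\R^n$. Every complex univariate polynomial $p$ satisfies the Poisson inequality
\[\log|p(u+{\rm i}v)|\leq\int_\R\log|p(u+vs)|\,\frac{ds}{\pi(1+s^2)},\]
as one checks on linear factors. Apply it in each variable at a point $\z\in\mathbb C^n$ with $|\z-\ba|_\infty\leq\tau_d$. The real points that occur satisfy $|x_i-a_i|\leq\tau_d(1+|s_i|)$, so
\[\log\frac{|q(\z)|^2}{A}\leq n\int_\R\frac{2d\log(1+\tau_d(1+|s|))+4\log(2+|s|)}{\pi(1+s^2)}\,ds.\]
The right-hand side is at most $C(1+d\tau_d\log(1/\tau_d))\leq C$. As $\zeta$ is arbitrary, $\sum_j|q_j(\z)|^2\leq CA$ on this polydisc. By Cauchy's inequalities, the coefficient of $\bt^\alpha$ in the vector $(q_j(\ba+h\bt))_j$ has Euclidean norm at most $C\sqrt A\,(h/\tau_d)^{|\alpha|}$, where $|\alpha|=\sum_i\alpha_i$.

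Let $Q_j$ be the part of $q_j(\ba+h\bt)$ of degree at most $N$. The terms of $\sum_jQ_j^2$ of degree greater than $N$ have $\ell_1$-norm at most $CA(h/\tau_d)^{N+1}$. Its other terms agree with those of $g_{\ba,h}$. Finally $\deg f_{\ba,h}\leq N$, and (\ref{best}) gives
\[\Vert g_{\ba,h}-f_{\ba,h}\Vert_1\leq(1+h)^{2d}\rho_d(f)\leq\e^2\rho_d(f).\qedhere\]
\end{proof}

The last lemma is a polynomial counterpart of the Fefferman--Phong decomposition \cite{fp}. A moment-matching argument of this kind appears in \cite[\S10]{zg}. We claim no novelty for it and include a proof for completeness.

\begin{lem}\label{quartic}
There is $C_n$ such that, if $p\in\R[\x]_3$ and $p+\sum_ix_i^4\geq0$ on $\R^n$, then $p+C_n\sum_ix_i^4\in\Sigma[\x]_2$.
\end{lem}

\begin{proof}
Since $n\sum_ix_i^4-|\x|^4$ is a s.o.s., it suffices by duality to prove $L(p)\geq-CL(|\x|^4)$ for every linear functional $L$ nonnegative on $\Sigma[\x]_2$. By density and scaling, assume that $L$ is positive on nonzero squares and $L(1)=1$. Put $\bm=L(\x)$, $\z=\x-\bm$ and $A=L(|\z|^4)$. The Cauchy--Schwarz inequality gives $|\bm|^4\leq L(|\x|^4)$ and $A\leq16L(|\x|^4)$.

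Use coordinates in an orthonormal basis $(\be_i)$ for which $L((\xi\cdot\z)^2)=\sum_i\sigma_i^2\xi_i^2$, with $\sigma_1\geq\cdots\geq\sigma_n>0$. By Cauchy--Schwarz, $\sigma_1^4\leq A$ and $|L(z_iz_jz_k)|\leq\sigma_k\sqrt A$. For $i\leq j\leq k$ we have
\[48\,\sigma_j^2\sigma_k\,\xi_i\xi_j\xi_k=\sum_{\epsilon\in\{\pm1\}^3}\epsilon_1\epsilon_2\epsilon_3\big((\epsilon_1\sigma_j\be_i+\epsilon_2\sigma_j\be_j+\epsilon_3\sigma_k\be_k)\cdot\xi\big)^3.\]
Hence $L((\xi\cdot\z)^3)=\sum_{l=1}^Ms_l(\w_l\cdot\xi)^3$, where $M\leq8n^3$ and
\[|s_l|\,|\w_l|^2\leq2\sqrt A,\qquad|\w_l|^2\leq9\sqrt A,\qquad(\w_l\cdot\xi)^2\leq9\sum_i\sigma_i^2\xi_i^2.\]
Let $v=1/(9M)$. Take independent centered two-valued random variables $Y_l$ with variance $v$ and third moment $s_l$. Their fourth moments are $v^2+s_l^2/v$. Let $X$ be the sum of $\sum_lY_l\w_l$ and an independent centered Gaussian vector with covariance ${\rm diag}(\sigma_i^2)-v\sum_l\w_l\w_l^T\succeq0$. The moments of $X$ up to order $3$ are those of $\z$ under $L$, and $\mathbb E|X|^4\leq CA$. Therefore
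\[L(p)=\mathbb E\,p(\bm+X)\geq-\mathbb E|\bm+X|^4\geq-CL(|\x|^4).\qedhere\]
\end{proof}

\subsection{Proof of the theorem}
Write $\rho_d=\rho_d(f)$ and $\pi_d=\pi_d(f)$. Let $T_\bb f$ be the Taylor polynomial of degree $3$ of $f$ at $\bb$. Throughout, $d$ is large.

\begin{proof}[Proof of {\rm(a)}]
Fix $N\geq\deg f$, and let $r$ be the largest square with $N+nDr\leq d$. By (\ref{absorb}), $f+\omega_N(1/r)\Theta_\bb\in\Sigma[\x]_N$ for all $\bb\in\K$. Lemma \ref{glue}(i) gives the upper bound in (\ref{twosided}).

Since $\Vert g\Vert_1\leq2\Vert f\Vert_1$, condition (\ref{growth}) holds with $A=2\Vert f\Vert_1$ at every $\ba\in\K$. So Lemma \ref{inverse} gives
\[c\,h^{\kappa_N}\leq\omega_N(h)\leq\e^2\rho_d+C(h/\tau_d)^{N+1},\qquad0<h\leq\tau_d.\]
If $\kappa_N<N+1$, take $h=c'\tau_d^{(N+1)/(N+1-\kappa_N)}$ with $c'>0$ a small constant. The last term is then at most half of the first, which gives the lower bound in (\ref{twosided}).

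It follows that all limit points of the eventually positive sequence $\log d/\log(1/\rho_d)$ lie in the interval $[1/\kappa_N-1/(N+1),\,1/\kappa_N]$. When $\kappa_N\geq N+1$, the lower estimate is trivial. As $N$ is arbitrary, the sequence converges and (\ref{kappa}) holds.
\end{proof}

\begin{proof}[Proof of {\rm(b)}]
Fix $N\geq\max(2,\deg f)$ and $\beta\in[1,4)$ with $\beta\leq\nu$. There is $C_0>0$ such that $\Delta(h)\leq C_0h^\beta$ for $0<h\leq2$. With $t=(|\x|_\infty-1)_+$ we thus have $f\geq-C(t^\beta+t^{N+4})$ on $\R^n$. Also $(1+t)^{2d}\geq(2dt/j)^j$ for $0<j\leq2d$, by Bernoulli's inequality. This gives the upper bound in
\begin{equation}\label{pi}
\e^{-2}\Delta(1/d)\leq\pi_d\leq Cd^{-\beta}.
\end{equation}
The lower bound follows by evaluating at a point where $\Delta(1/d)$ is attained.

Let $r$ be the largest square not exceeding $d/\sqrt{\log d}$, and put $k=d-nDr$, so that $k\sim d$. The main step is to prove
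\begin{equation}\label{compare}
\rho_d\leq\pi_k+o(d^{-\beta}).
\end{equation}
Fix $\varepsilon>0$. Let $\lambda$ attain $\pi_k$, and put $\lambda_i'=\lambda_i+\varepsilon k^{-\beta}=O(k^{-\beta})$ for $i\geq1$. Let
\[F=f+\lambda_0+\sum_{i=1}^n\lambda_i'x_i^{2k}.\]
Then $\rho_d\leq\pi_k+n\varepsilon k^{-\beta}+\rho_d(F)$. So it suffices to show that $\rho_d(F)=o(d^{-\beta})$.

\emph{Step 1: tempering $x^{2k}$.} Choose $t_0\geq1$ such that $C_0t^\beta/\varepsilon\leq(t/2)^4$ for $t\geq t_0$. Fix a smooth $\chi:\R\to[0,1]$ equal to $1$ for $t\leq t_0$ and to $0$ for $t\geq t_0+1$. Now let $t=k(|x|-1)$ and define
\[G(x):=\chi(t)\,x^{2k}+(1-\chi(t))\,C_0t_+^\beta/\varepsilon.\]
For $t\geq0$ we have $x^{2k}=(1+t/k)^{2k}\geq(t/2)^4$. Hence $0\leq G\leq x^{2k}$ on $\R$, with $G=x^{2k}$ for $t\leq t_0$ and $G\geq C_0t^\beta/\varepsilon$ for $t\geq t_0$. Moreover $G$ is smooth and
\[|G^{(4)}|\leq Ck^4,\qquad G\leq C(1+t_+)^\beta.\]
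Indeed, $\beta<4$, and for $t\leq t_0+1$ the derivative of order $j\leq4$ of $x^{2k}$ is $O(k^j)$. We have
\begin{equation}\label{tempered}
f+\lambda_0+\sum_i\lambda_i'G(x_i)\geq0\quad\mbox{on }3\K.
\end{equation}
For if $|\x|_\infty\leq1+t_0/k$, the left-hand side is $F\geq0$. Otherwise a coordinate of largest modulus satisfies $\lambda_i'G(x_i)\geq C_0(|\x|_\infty-1)^\beta\geq-f(\x)$.

\emph{Step 2: local certificates.} Recall that $\delta=r^{-3/4}$. If $|b|\geq1-\delta$, let $W(b)=k^{4-\beta}$ and let $v_b$ be the cubic Taylor polynomial of $G$ at $b$. If $|b|<1-\delta$, let $W(b)=\delta^{\beta-4}$ and $v_b=0$. In both cases $W(b)\geq1$ and
\begin{equation}\label{cubic}
\lambda_i'\,|G(x)-v_b(x)|\leq C\big(r^{-4}+W(b)(x-b)^4\big),\qquad x\in\R.
\end{equation}
In the first case this is Taylor's formula. In the second, $G(x)\leq\e^{-k\delta}\leq r^{-4}$ if $|x-b|\leq\delta/2$, and otherwise $G(x)\leq C(k|x-b|)^\beta\leq Ck^\beta\delta^{\beta-4}(x-b)^4$.

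Let $\bb\in2\K$ and $V=\sum_iW(b_i)(x_i-b_i)^4$. Uniformly in $\bb$, we have $T_\bb f+CV\geq f$ on $3\K$ and $T_\bb f+CV\geq0$ outside $3\K$. Together with (\ref{tempered}), (\ref{cubic}) and $G\geq0$, this shows that
\[T_\bb f+\lambda_0+\sum_i\lambda_i'v_{b_i}(x_i)+Cr^{-4}+CV\]
is nonnegative on $\R^n$. Apply Lemma \ref{quartic} after translating and rescaling the variables. It shows that this polynomial becomes a s.o.s. when $C$ is multiplied by a factor depending only on $n$.

Next, by (\ref{cubic}) and $G\leq x^{2k}$, each univariate polynomial
\[\lambda_i'\big(x_i^{2k}-v_{b_i}(x_i)\big)+C\big(r^{-4}+W(b_i)(x_i-b_i)^4\big)\]
is nonnegative, hence a s.o.s. Finally, $\Vert(f-T_\bb f)_{\bb,1/r}\Vert_1\leq Cr^{-4}$, so $f-T_\bb f+Cr^{-4}\Theta_\bb$ is a s.o.s. by (\ref{absorb}). Adding these certificates yields
\[F+Cr^{-4}\Theta_\bb+CV\in\Sigma[\x]_k,\qquad\forall\bb\in2\K.\]

\emph{Step 3: gluing.} Since $\Vert F\Vert_1$ is bounded, Lemma \ref{glue}(ii) gives
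\[\rho_d(F)\leq C\big(r^{-4}+k^{4-\beta}\tau_r^4+r^{-1-3\beta/4}\big).\]
The middle term is $O(d^{-\beta}/\log^2d)$. The other two are $o(d^{-\beta})$ because $\beta<4$. This proves (\ref{compare}).

\emph{Step 4: conclusion.} By (\ref{pi}), (\ref{compare}) and $\pi_d\leq\rho_d$, we have $\beta\leq\kappa\leq\nu$ for every admissible $\beta$. Thus $\min(\kappa,4)=\min(\nu,4)$.

Suppose $\kappa<4$ and take $\beta=\nu=\kappa$. By (\ref{pi}), $d^\nu\pi_d$ stays between two positive constants. Extend $\pi_d$ to large real $d$ by writing $|x_i|^{2d}$ for $x_i^{2d}$. Then $d\mapsto d^\nu\pi_d$ is definable in the real exponential field, which is o-minimal by Wilkie's theorem \cite{wilkie}. A function of one variable definable in an o-minimal structure is eventually monotone \cite[Chapter 3]{vdd}. So $d^\nu\pi_d\to c_f\in(0,\infty)$. As $k\sim d$, (\ref{compare}) now gives $\rho_d\sim\pi_d$.
\end{proof}

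\begin{proof}[Proof of {\rm(c)}]
For $\ba\in Z$ let $I(\ba)=\{i:\gamma_i(\ba)>0\}$. Since $\ba$ minimizes $f$ on $\K$, each $i\in I(\ba)$ has $|a_i|=1$ and $\partial_if(\ba)=-a_i\gamma_i(\ba)$. Minimizing over each $t_i$ shows that the constraint of (\ref{entropy}) at $\ba$ is equivalent to
\begin{equation}\label{linear}
\mu_0+\sum_{i\in I(\ba)}\big(\mu_i\e^{t_i}-\gamma_i(\ba)t_i\big)\geq0,\qquad\forall\bt\in\R^n.
\end{equation}
So the feasible set is closed. It is nonempty because the $\gamma_i$ are bounded on $Z$, and hence the minimum is attained. The constraints of (\ref{entropy}) are affine in $(\mu_0,\log\mu_1,\ldots,\log\mu_n)$. Thus, if $\mu$ and $\tilde\mu$ are optimal, the vector with entries $(\mu_0+\tilde\mu_0)/2$ and $\sqrt{\mu_i\tilde\mu_i}$, $i\geq1$, is feasible. The arithmetic-geometric mean inequality then forces $\mu=\tilde\mu$.

Fix $\varepsilon>0$ and let $\mu_i=\mu_i^*+\varepsilon$ for $0\leq i\leq n$. We claim that, for large $k$,
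\[H_k:=2kf+\mu_0+\sum_{i=1}^n\mu_ix_i^{2k}\geq0\quad\mbox{on }\R^n.\]
Suppose instead that $H_k(\x)<0$ at points $\x=\x(k)$, for infinitely many $k$. Then $f(\x)<0$ and $\varepsilon|\x|_\infty^{2k}\leq2k|f(\x)|$. So along a subsequence $\x$ tends to some $\ba\in\K$, and $\ba\in Z$.

For $i\in I(\ba)$ put $b_i=a_i$ and $s_i=|x_i|-1$. For the other $i$, let $b_i$ be the point of $[-1,1]$ nearest to $x_i$ and put $s_i=(|x_i|-1)_+$. By the mean value theorem, for large $k$,
\[f(\x)\geq f(\x)-f(\bb)\geq-\sum_i\tilde\gamma_is_i,\qquad\mbox{where }\tilde\gamma_i\to\gamma_i(\ba).\]
For $i\notin I(\ba)$ we eventually have $\mu_ix_i^{2k}\geq2k\mu_is_i\geq2k\tilde\gamma_is_i$. For $i\in I(\ba)$, minimizing over $s_i>-1$ gives
\[\mu_i(1+s_i)^{2k}-2k\tilde\gamma_is_i\geq\tilde\gamma_i-(2k-1)\tilde\gamma_i\big((\tilde\gamma_i/\mu_i)^{1/(2k-1)}-1\big).\]
The right-hand side tends to $-\gamma_i(\ba)\log(\gamma_i(\ba)/(\e\mu_i))$. Since $\mu^*$ is feasible, $\liminf H_k(\x)\geq\varepsilon$. This contradiction proves the claim.

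Hence $\limsup2k\pi_k\leq\sum_i\mu_i^*$, and (\ref{compare}) with $\beta=1$ gives $\limsup2d\rho_d\leq\sum_i\mu_i^*$. So $2d\lambda^*$ is bounded, and any limit point $\bar\mu$ satisfies $\sum_i\bar\mu_i\leq\sum_i\mu_i^*$. For $\ba\in Z$, evaluate $2d\,g\geq0$ at $x_i=a_i(1+t_i/(2d))$ and pass to the limit. Then let $t_i\to-\infty$ for $i\notin I(\ba)$. This gives (\ref{linear}) for $\bar\mu$. Thus $\bar\mu$ is feasible, and $\bar\mu=\mu^*$.
\end{proof}

\begin{proof}[Proof of {\rm(d)}]
Clearly $\pi_d=0$. Condition (\ref{growth}) holds at $\ba=\one$ with $A=C\tau_d^4+\rho_d$, and $f_{\one,h}=h^4\Phi$. Lemma \ref{inverse} with $N=4$ therefore gives
\[h^4\rho_4(\Phi)\leq C\rho_d+C\tau_d^4(h/\tau_d)^5,\qquad0<h\leq\tau_d.\]
Since $\rho_4(\Phi)>0$, taking $h$ to be a small constant multiple of $\tau_d$ yields $\rho_d\geq c\,\tau_d^4$.

For the upper bound take $N=19$, and let $r$ be the largest square with $N+nDr\leq d$. Let $\bb\in2\K$, $\y=\x-\bb$ and $R=|\bb-\one|_\infty$.

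Suppose $R>\delta$. Then $f_{\bb,1/r}(\bt)=R^4\Phi\big((\bb-\one)/R+\bt/(rR)\big)$, and $\Phi\geq c$ at points of maximum norm $1$. So (\ref{root}) gives $\rho_N(f_{\bb,1/r})\leq C(r\delta)^{-20}=Cr^{-5}$. By (\ref{absorb}), $f+C\tau_r^4\Theta_\bb$ is a s.o.s.

Suppose $R\leq\delta$, so that every $|b_i|\geq1-\delta$. We have $f=T_\bb f+\Phi(\y)\geq0$, so $T_\bb f+C\sum_iy_i^4$ is a s.o.s. by Lemma \ref{quartic}. By (\ref{absorb}) in degree $4$ with $h=\tau_r$, so is $\Phi(\y)+C\sum_i(\tau_r^4+y_i^4)$. Hence $f+C\tau_r^4\Theta_\bb+C\sum_iy_i^4$ is a s.o.s.

Lemma \ref{glue}(ii) thus applies with $k=N$, $\varepsilon=C\tau_r^4$, $A=C$ and $B=0$. It gives $\rho_d\leq C\tau_r^4\leq C\tau_d^4$.
\end{proof}

So the exponent is rational whenever it is at most $4$. We do not know whether every finite exponent is rational. When $\kappa=\infty$, part (a) asserts only that $\rho_d(f)$ decays faster than every power of $d$. The first example below makes part (c) explicit, and the other two show that every rational number $\kappa\geq1$ occurs.

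\begin{ex}
Suppose that $f$ has a single zero $\ba$ in $\K$, with $\nabla f(\ba)\neq0$. The vector $(0,\gamma_1(\ba)/\e,\ldots,\gamma_n(\ba)/\e)$ is feasible for (\ref{entropy}), and (\ref{linear}) with $\bt=\one$ shows that it is optimal. So, up to an error of $\ell_1$-norm $o(1/d)$, the best approximation (\ref{best}) is
\[f+\frac1{2\e d}\sum_{i=1}^n|\partial_if(\ba)|\,x_i^{2d},\qquad\mbox{and}\qquad\rho_d(f)\sim\frac{\Vert\nabla f(\ba)\Vert_1}{2\e d}.\]
\end{ex}

\begin{ex}
Let $f=x_2^{2p}(x_2^{2q}+1-x_1)$ with integers $p\geq0$ and $q\geq1$. Then $\kappa=1+p/q$. Evaluating at $x_1=1+h$, $x_2^{2q}=h/2$ shows that $\kappa\leq\nu\leq1+p/q$. Conversely, for $l\geq1$ and $u=(2ql)^{-1/(2q)}x_1^l$,
\[f+u^{2p+2q}=x_2^{2p}(1-x_1+u^{2q})+\big(x_2^{2p+2q}-x_2^{2p}u^{2q}+u^{2p+2q}\big).\]
The first bracket is a nonnegative univariate polynomial, and the second is a nonnegative binary form in $(x_2,u)$. Both are s.o.s., so $\rho_{l(p+q)}(f)\leq(2ql)^{-1-p/q}$.
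\end{ex}

\begin{ex}
If $f\geq0$ on $\R^n$ then $\kappa\geq4$ by (b), and every rational value $\kappa\geq4$ occurs for such an $f$. Take $\Phi$ as in (d) with $n=4$, integers $p\geq0$ and $q\geq2$, and
\[f=x_4^{2p}\,\Phi(x_1,x_2,x_3,x_4^q).\]
We show that $\kappa=4+2p/q$. For $\ba=(0,0,0,h^{1/q})$, the polynomial $h^{-4-2p/q}f_{\ba,h}$ tends to $\Phi(t_1,t_2,t_3,1)$ as $h\to0$. This limit is not a s.o.s., so $\kappa_N\leq4+2p/q$ for all $N$.

Conversely, for $\ba\in\K$ and $h\leq1$ let $R=\max(h,|a_1|,|a_2|,|a_3|,|a_4|^q)$. Then
\[f_{\ba,h}(\bt)=(a_4+ht_4)^{2p}R^4H(h\bt/R),\]
where $H(\bt)=\Phi\big(a_1/R+t_1,\,a_2/R+t_2,\,a_3/R+t_3,\,(a_4+Rt_4)^q/R\big)$. The coefficients of $H$ are bounded, and $H(0)\geq c$ if $R>h$. So $\rho_N(H_{0,h/R})\leq C(h/R)^{N+1}$, by (\ref{root}) if $R>h$ and trivially if $R=h$. For large $N$ it follows that
\[\rho_{N+p}(f_{\ba,h})\leq CR^{4+2p/q}(h/R)^{N+1}\leq Ch^{4+2p/q}.\]
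Hence $\kappa_N=4+2p/q$ for all large $N$, and (\ref{kappa}) gives the claim.
\end{ex}

\end{document}
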